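\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\coin}{\mathsf{coin}}
\newcommand{\FS}{\mathsf{FS}}
\newcommand{\odog}{\textsf{O-DOG}}
\newcommand{\ofsf}{\textsf{O-FSF}$^\star$}

\title{A Short Proof of the Tracking Regret Bounds for\\ Optimistic Distributed Submodular Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the performance guarantee of the Optimistic Distributed Online Greedy (\odog) algorithm of Sharma, Navsalkar, Xu, and Tzoumas. The guarantee compares a network of agents with the best time-varying joint actions, up to an error that depends on how well the agents predict their rewards. Its existing proof imports two regret bounds from the theory of optimistic mirror descent. We replace both by one calculation: the growth of a learner's total weight is a quotient of two averages under the distribution it plays, and the prediction cancels between them to first order. The three network regimes then follow from one inequality between marginal gains. The algorithm and the assumptions are unchanged, and the constants improve.
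\end{abstract}

\section{Introduction}\label{sec:intro}

Robots that jointly track targets or monitor a region face a sequence of problems
\begin{equation}\label{eq:intro}
\max_{a_{i,t}\in\calV_i,\ i\in\calN} f_t\big(\{a_{i,t}\}_{i\in\calN}\big),\qquad t=1,2,\dots,
\end{equation}
in which robot $i$ of the team $\calN$ picks one action from $\calV_i$, and the utility $f_t$ has diminishing returns. If $f_t$ is known, greedy selection attains half of the optimum~\cite{fisher}, and a fraction $1/(1+\kappa)$ when $f_t$ has curvature $\kappa$~\cite{conforti}. If $f_t$ is revealed only in hindsight, the robots can learn their actions, either in sequence~\cite{osg} or simultaneously~\cite{dog}. Sharma, Navsalkar, Xu, and Tzoumas~\cite{source} added reward predictions to the simultaneous approach. Their main result~\cite[Theorem~2]{source} bounds the tracking regret of the resulting algorithm, \odog, through the prediction error in place of the horizon.

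Three outside results support that proof. The first is a dynamic regret bound for optimistic fixed share~\cite[Lemma~13]{zzlz}, used for each agent's base learners. The second is a regret bound for Optimistic Hedge~\cite[Lemma~2]{zhao}, used for the meta learner that combines them. The third is the reduction from the team to its agents in~\cite{dog}. The first two come from optimistic mirror descent, and they prove more than is needed: both contain negative stability terms, which~\cite{source} discards.

Our tools are classical. Comparing the total weight with the weight along one sequence of experts is the standard analysis of fixed share~\cite{herbster,vovk,plg}. Optimism goes back to~\cite{chiang,rakhlin}, and it has been analyzed with potential functions in~\cite{steinhardt}. Closest to our calculation are the log-partition analyses of Optimistic Hedge in games~\cite{ha,dagan} and the regret identities of~\cite{balsubramani}, which allow side information and shifting comparators. Optimistic switching regret bounds for a different algorithm appear in~\cite{chen}. On the submodular side, our starting inequality is that of~\cite{dog}, and the use of 2nd-order submodularity to price missing information is from~\cite{rag,dog}. The reduction is a smoothness argument of the kind developed for games in~\cite{vetta,roughgarden,lykouris}.

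We prove the full guarantee of \odog\ (Section~\ref{sec:bounds}) without importing any regret bound. First, we write both layers of an agent's learner as instances of one forecaster (Section~\ref{sec:alg}). Second, we analyze that forecaster by the quotient in eq.~\eqref{eq:quotient}, which handles predictions at the cost of one use of Jensen's inequality. This is the main simplification, and it gives our only lemma. Third, we obtain each network regime from a one-line comparison between an agent's reward and its marginal gain given the whole team. Appendices~\ref{app:agent} and~\ref{app:network} contain the complete proofs.

\section{Distributed Online Submodular Coordination with Predictions}\label{sec:problem}

The setting is that of~\cite{source}. Our notation is as follows:
\begin{itemize}
\item $[T]=\{1,\dots,T\}$, and $\calN$ is the finite set of agents.
\item The action sets $\calV_i$ are finite and, since actions are labeled by their agents, disjoint. Their union is $\calU$.
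\item $f(a\mid\calA)=f(\calA\cup\{a\})-f(\calA)$ and $f(a)=f(\{a\})$.
\item $x(a)$ is entry $a$ of a vector $x$. The product $x\odot y$ and the exponential $e^x$ are entrywise.
\end{itemize}

\noindent\textbf{Communication network.} At step $t$, agent $i$ hears from an arbitrary set $\calN_{i,t}\subseteq\calN\setminus\{i\}$ of neighbors. The network is \emph{fully centralized} if always $\calN_{i,t}=\calN\setminus\{i\}$, and \emph{fully decentralized} if always $\calN_{i,t}=\emptyset$.

\begin{definition}[Submodularity~\cite{fisher}]\label{def:sub}
We call $f:2^{\calU}\to\mathbb{R}$ \emph{normalized, non-decreasing, and submodular} if $f(\emptyset)=0$ and $f(s\mid\calA)\ge f(s\mid\calB)\ge0$ for all $\calA\subseteq\calB\subseteq\calU$ and $s\in\calU$.
\end{definition}

\begin{definition}[2nd-order Submodularity~\cite{crama}]
We call $f$ \emph{2nd-order submodular} if, for all disjoint $\calA,\calB,\calC\subseteq\calU$ and $s\in\calU$,
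\begin{equation}\label{eq:second}
f(s\mid\calC)-f(s\mid\calA\cup\calC)\ \ge\ f(s\mid\calB\cup\calC)-f(s\mid\calA\cup\calB\cup\calC).
\end{equation}
\end{definition}

\begin{problem}[Coordination with Predictions]\label{pr:main}
At each step $t\in[T]$, the environment fixes the neighborhoods and a hidden function $f_t$ as in Definition~\ref{def:sub}, and each agent $i$ forms a prediction $\hat r^{(i)}_t\in[0,1]^{\calV_i}$. These choices may depend arbitrarily on the past. The agents then draw their actions $a_{i,t}\in\calV_i$ simultaneously, using fresh independent randomness. Afterwards, each agent learns $f_t$ and its neighbors' actions. The goal is to maximize $\sum_t f_t(\calA_t)$, where $\calA_t=\{a_{i,t}\}_{i\in\calN}$.
\end{problem}

\section{The Optimistic Distributed Online Greedy Algorithm}\label{sec:alg}

We restate Algorithms~1 and~2 of~\cite{source}, with the same updates and parameters.

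\subsection{Tracking the Best Expert}

A learner has $K$ options. At step $t$ it sees a prediction $\hat r_t\in[0,1]^K$, plays a distribution $p_t$, and then sees the rewards $r_t\in[0,1]^K$. Its prediction error is
\[
D(T)=\sum_{t=1}^T\|r_t-\hat r_t\|_\infty^2,\qquad\text{and we put}\quad \bar D(T)=\max\{D(T),1\}\in[1,T].
\]

\noindent\textbf{The basic forecaster.} For a rate $\gamma>0$ and a share $\beta\in[0,1]$, the forecaster $\FS(K,\gamma,\beta)$ starts from $w_1=(1,\dots,1)$ and sets
\begin{equation}\label{eq:fs}
p_t\propto w_t\odot e^{\gamma\hat r_t},\qquad
v_t=w_t\odot e^{\gamma r_t},\qquad
w_{t+1}(a)=(1-\beta)\,v_t(a)+\frac{\beta}{K}\,\|v_t\|_1 .
\end{equation}

\noindent\textbf{The two-layer forecaster.} The algorithm \ofsf\ of~\cite{source}, an optimistic version of a forecaster in~\cite{matsuoka}, uses
\[
J=\lceil\log_2(2T)\rceil+1,\qquad \alpha=3+\ln(KT),\qquad \gamma^{(j)}=2^{j-1}\sqrt{\alpha/T},\qquad \varepsilon_\ell=2^{-\ell}\sqrt{\ln J}.
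\]
\begin{itemize}
\item \emph{Base learners.} For each $j\in[J]$, a copy of $\FS(K,\gamma^{(j)},1/T)$ runs on $(r_t,\hat r_t)$ and outputs $p^{(j)}_t$.
\item \emph{Meta learner.} A copy of $\FS(J,\varepsilon_\ell,0)$, initially with $\ell=0$, runs on the rewards $\lambda_t(j)=r_t^\top p^{(j)}_t$ and the predictions $\mu_t(j)=\hat r_t^\top p^{(j)}_t$. It outputs $q_t$, and \ofsf\ plays $p_t=\sum_j q_t(j)\,p^{(j)}_t$.
\item \emph{Restarts.} Let $B_t=\sum_{s=1}^t\|\lambda_s-\mu_s\|_\infty^2$. If $B_t>4^\ell$ at the end of step $t$, then $\ell$ increases by one and the meta learner starts afresh.
\end{itemize}

\subsection{The \odog\ Algorithm}

Each agent $i$ runs \ofsf\ on $\calV_i$ with its predictions $\hat r^{(i)}_t$. It draws $a_{i,t}$ from the output $p^{(i)}_t$ and feeds back the rewards
\begin{equation}\label{eq:reward}
r^{(i)}_t(a)=f_t\big(a\mid\{a_{j,t}\}_{j\in\calN_{i,t}}\big),\qquad a\in\calV_i .
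\end{equation}
As in~\cite{source}, these rewards are assumed to lie in $[0,1]$.

\section{Performance Guarantees}\label{sec:bounds}

We state the guarantee for one agent, and then the guarantee for the network.

\begin{theorem}[Agent-Level Performance; cf.~{\cite[Theorem~1]{source}}]\label{thm:agent}
For all rewards and predictions in $[0,1]^K$, and every sequence of options $u_1,\dots,u_T$ with at most $P$ changes, \ofsf\ satisfies
\begin{equation}\label{eq:agent}
\sum_{t=1}^T\big[r_t(u_t)-r_t^\top p_t\big]\ \le\ \frac32\sqrt{\alpha\,(1+P)\,\bar D(T)}+8\sqrt{\bar D(T)\ln J}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:agent}. For comparison, the explicit bound in~\cite{source} is $\frac{3}{\sqrt2}\sqrt{\alpha(1+2P)\bar D(T)}+10\sqrt{\bar D(T)\ln J}$.

For the network, let $\calA^{\OPT}_t=\{a^{\OPT}_{i,t}\}_{i\in\calN}$ be a maximizer in eq.~\eqref{eq:intro}.

\begin{definition}[Adversarial Effect and Network Prediction Error~\cite{source}]
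Let $P_i$ be the number of $t<T$ with $a^{\OPT}_{i,t}\ne a^{\OPT}_{i,t+1}$, and let $\bar D_i(T)$ be agent $i$'s value of $\bar D(T)$. Set
\[
\Delta(T)=\sum_{i\in\calN}P_i,\qquad \calD(T)=\sum_{i\in\calN}\E\big[\bar D_i(T)\big].
\]
\end{definition}

\begin{definition}[Centralization of Information~\cite{rag,source}]
The overlap of agent $i$'s action with those of its non-neighbors is
\[
\coin_{f_t,i}(\calN_{i,t})=f_t(a_{i,t})-f_t\big(a_{i,t}\mid\{a_{j,t}\}_{j\in\calN\setminus(\calN_{i,t}\cup\{i\})}\big).
\]
\end{definition}

\begin{definition}[Curvature~\cite{conforti}]
The curvature $\kappa_{f_t}$ is the least $\kappa\in[0,1]$ such that $f_t(s\mid\calU\setminus\{s\})\ge(1-\kappa)f_t(s)$ for all $s\in\calU$. Set $\kappa_f=\max_t\kappa_{f_t}$.
\end{definition}

As in~\cite{source}, $\kappa_f$ stands outside the expectations below, so it is a constant. If the curvatures are random, it denotes their essential supremum. Expectations are over the randomness of both the agents and the environment. We abbreviate
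\[
F=\E\Big[\frac1T\sum_{t=1}^Tf_t(\calA_t)\Big],\qquad F^{\OPT}=\E\Big[\frac1T\sum_{t=1}^Tf_t(\calA^{\OPT}_t)\Big].
\]

\begin{theorem}[Network-Level Performance; cf.~{\cite[Theorem~2]{source}}]\label{thm:network}
Let
\[
\rho(T)=\frac{C}{T}\sqrt{\calD(T)\,\big(\E[\Delta(T)]+|\calN|\big)},\qquad
C=\frac32\sqrt{3+\ln\big(T\max_i|\calV_i|\big)}+8\sqrt{\ln J}.
\]
In Problem~\ref{pr:main}, \odog\ has the following guarantees.
\begin{itemize}
\item On a \textbf{fully centralized} network,
\begin{equation}\label{eq:central}
F\ \ge\ \frac{1}{1+\kappa_f}\,F^{\OPT}-\rho(T).
\end{equation}
\item On a \textbf{fully decentralized} network, and indeed on every network,
\begin{equation}\label{eq:decentral}
F\ \ge\ (1-\kappa_f)\,F^{\OPT}-\rho(T).
\end{equation}
\item On an \textbf{arbitrary} network, if every $f_t$ is 2nd-order submodular,
\begin{equation}\label{eq:general}
F\ \ge\ \frac{1}{1+\kappa_f}\,F^{\OPT}-\frac{\kappa_f}{1+\kappa_f}\,\E\Big[\frac1T\sum_{t=1}^T\sum_{i\in\calN}\coin_{f_t,i}(\calN_{i,t})\Big]-\rho(T).
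\end{equation}
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:network}. Since $C$ contains only logarithmic factors, $\rho(T)$ has the order stated in~\cite{source} for the three error terms $\phi(T)$, $\chi(T)$, and $\psi(T)$.

\section{Comparison with the Existing Proof}\label{sec:compare}

Table~\ref{tab:compare} lists what each proof relies on.

\begin{table}[h]
\centering
\caption{Ingredients of the two proofs.}\label{tab:compare}
\begin{tabular}{lll}
\toprule
Step & Proof in~\cite{source} & Proof here\\
\midrule
Base learners & imports \cite[Lemma~13]{zzlz} & Lemma~\ref{lem:fs} with $\beta=1/T$\\
Meta learner & imports \cite[Lemma~2]{zhao} & Lemma~\ref{lem:fs} with $\beta=0$\\
Choice of rates & geometric grid and doubling & the same\\
Network & adapts the proof in \cite{dog}, by reference & eq.~\eqref{eq:master} and three one-line comparisons\\
\bottomrule
\end{tabular}
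\end{table}

\noindent\textbf{What is removed.} A mirror descent analysis follows the relative entropy between the comparator and the normalized weights. It needs proximal inequalities and the strong convexity of the negative entropy. It must also bound the change in relative entropy when weight is shared and when the comparator moves. The total weight needs none of these steps, because sharing preserves it and it does not involve the comparator. The apparent obstacle to using it is that an optimistic learner does not play its weights. Equation~\eqref{eq:quotient} removes that obstacle by expressing the weights through the played distribution.

\noindent\textbf{What is kept.} The grid and the restarts belong to the algorithm, and we account for them as in~\cite{source,plg}. Inequality~\eqref{eq:master} is from~\cite{dog}. We prove it in full, including the case of agents whose actions are already optimal.

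\section{Conclusion}

We proved the guarantees of \odog\ from one lemma on exponential weights and one inequality between marginal gains. The only analytic input is Taylor's theorem for a function of one variable.

\noindent\textbf{Future work.} The equality in eq.~\eqref{eq:quotient} holds for arbitrary real vectors, including importance-weighted reward estimates. It may therefore be useful for the bandit-feedback extension proposed in~\cite{source}.

\begin{thebibliography}{99}

\bibitem{fisher} M.~L. Fisher, G.~L. Nemhauser, and L.~A. Wolsey, ``An analysis of approximations for maximizing submodular set functions--II,'' in \emph{Polyhedral Combinatorics}, 1978, pp.~73--87.

\bibitem{conforti} M.~Conforti and G.~Cornu\'ejols, ``Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado--Edmonds theorem,'' \emph{Discrete Applied Mathematics}, vol.~7, no.~3, pp.~251--274, 1984.

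\bibitem{osg} Z.~Xu, H.~Zhou, and V.~Tzoumas, ``Online submodular coordination with bounded tracking regret: Theory, algorithm, and applications to multi-robot coordination,'' \emph{IEEE Robotics and Automation Letters}, vol.~8, no.~4, pp.~2261--2268, 2023.

\bibitem{dog} Z.~Xu and V.~Tzoumas, ``Distributed online submodular maximization under communication delays: A simultaneous decision-making approach,'' in \emph{American Control Conference}, 2026. arXiv:2603.27803.

\bibitem{source} P.~Sharma, A.~Navsalkar, Z.~Xu, and V.~Tzoumas, ``Optimistic distributed submodular coordination with applications to multi-target tracking with multiple robots,'' arXiv:2610.19417, 2026.

\bibitem{zzlz} M.~Zhang, P.~Zhao, H.~Luo, and Z.-H. Zhou, ``No-regret learning in time-varying zero-sum games,'' in \emph{International Conference on Machine Learning}, 2022.

\bibitem{zhao} P.~Zhao, Y.-J. Zhang, L.~Zhang, and Z.-H. Zhou, ``Adaptivity and non-stationarity: Problem-dependent dynamic regret for online convex optimization,'' \emph{Journal of Machine Learning Research}, vol.~25, no.~98, pp.~1--52, 2024.

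\bibitem{herbster} M.~Herbster and M.~K. Warmuth, ``Tracking the best expert,'' \emph{Machine Learning}, vol.~32, no.~2, pp.~151--178, 1998.

\bibitem{vovk} V.~Vovk, ``Derandomizing stochastic prediction strategies,'' \emph{Machine Learning}, vol.~35, no.~3, pp.~247--282, 1999.

\bibitem{plg} N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{chiang} C.-K. Chiang, T.~Yang, C.-J. Lee, M.~Mahdavi, C.-J. Lu, R.~Jin, and S.~Zhu, ``Online optimization with gradual variations,'' in \emph{Conference on Learning Theory}, 2012.

\bibitem{rakhlin} A.~Rakhlin and K.~Sridharan, ``Online learning with predictable sequences,'' in \emph{Conference on Learning Theory}, 2013.

\bibitem{steinhardt} J.~Steinhardt and P.~Liang, ``Adaptivity and optimism: An improved exponentiated gradient algorithm,'' in \emph{International Conference on Machine Learning}, 2014.

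\bibitem{ha} J.~Ha, ``A horizon-independent regret bound for Optimistic Hedge in general-sum games,'' arXiv:2609.22839, 2026.

\bibitem{dagan} Y.~Dagan, N.~Eisen, L.~Erez, and T.~Koren, ``Optimistic Hedge in general-sum games: Fundamental limits and regret bounds via temporal approximation,'' arXiv:2611.07078, 2026.

\bibitem{balsubramani} A.~Balsubramani, ``Adaptive Bayes exactly tracks information over intrinsic time,'' arXiv:2607.08789, 2026.

\bibitem{chen} L.~Chen, H.~Luo, and C.-Y. Wei, ``Impossible tuning made possible: A new expert algorithm and its applications,'' in \emph{Conference on Learning Theory}, 2021.

\bibitem{rag} Z.~Xu, S.~S. Garimella, and V.~Tzoumas, ``Communication- and computation-efficient distributed submodular optimization in robot mesh networks,'' \emph{IEEE Transactions on Robotics}, 2025.

\bibitem{vetta} A.~Vetta, ``Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions,'' in \emph{IEEE Symposium on Foundations of Computer Science}, 2002.

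\bibitem{roughgarden} T.~Roughgarden, ``Intrinsic robustness of the price of anarchy,'' \emph{Journal of the ACM}, vol.~62, no.~5, 2015.

\bibitem{lykouris} T.~Lykouris, V.~Syrgkanis, and \'E.~Tardos, ``Learning and efficiency in games with dynamic population,'' in \emph{ACM--SIAM Symposium on Discrete Algorithms}, 2016.

\bibitem{crama} Y.~Crama, P.~L. Hammer, and R.~Holzman, ``A characterization of a cone of pseudo-Boolean functions via supermodularity-type inequalities,'' in \emph{Quantitative Methoden in den Wirtschaftswissenschaften}. Springer, 1989, pp.~53--55.

\bibitem{matsuoka} T.~Matsuoka, S.~Ito, and N.~Ohsaka, ``Tracking regret bounds for online submodular optimization,'' in \emph{International Conference on Artificial Intelligence and Statistics}, 2021.

\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:agent}}\label{app:agent}

For a probability vector $p$ and a real vector $x$, Jensen's inequality and Hoeffding's lemma read
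\begin{equation}\label{eq:jh}
p^\top x\ \le\ \ln\big(p^\top e^{x}\big)\ \le\ p^\top x+\tfrac12\|x\|_\infty^2 .
\end{equation}
Both follow from Taylor's theorem for $h(s)=\ln(p^\top e^{sx})$. Indeed, $h(0)=0$ and $h'(0)=p^\top x$, while $h''(s)$ is the variance of $x$ under the distribution proportional to $p\odot e^{sx}$, and so lies in $[0,\|x\|_\infty^2]$.

\begin{lemma}\label{lem:fs}
Run $\FS(K,\gamma,\beta)$ for $n$ steps. For options $u_1,\dots,u_n$, let $c_t=1-\beta$ if $u_{t+1}=u_t$ and $c_t=\beta/K$ otherwise. If $c=\prod_{t<n}c_t$ is positive, then
\[
\sum_{t=1}^n\big[r_t(u_t)-r_t^\top p_t\big]\ \le\ \frac{\ln(K/c)}{\gamma}+\frac{\gamma}{2}\sum_{t=1}^n\|r_t-\hat r_t\|_\infty^2 .
\]
\end{lemma}

\begin{proof}
By eq.~\eqref{eq:fs}, $\|w_{t+1}\|_1=\|v_t\|_1$ and $w_t\propto p_t\odot e^{-\gamma\hat r_t}$. Hence
\begin{equation}\label{eq:quotient}
\frac{\|w_{t+1}\|_1}{\|w_t\|_1}
=\frac{p_t^\top e^{\gamma(r_t-\hat r_t)}}{p_t^\top e^{-\gamma\hat r_t}}
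\ \le\ \exp\Big(\gamma\,r_t^\top p_t+\frac{\gamma^2}{2}\|r_t-\hat r_t\|_\infty^2\Big).
\end{equation}
Here we applied the upper bound in eq.~\eqref{eq:jh} to the numerator and the lower bound to the denominator, and the two terms $-\gamma\,\hat r_t^\top p_t$ canceled.

Equation~\eqref{eq:fs} also gives $w_{t+1}(u_{t+1})\ge c_t\,v_t(u_t)=c_t\,e^{\gamma r_t(u_t)}\,w_t(u_t)$ for $t<n$. Therefore
\[
c\,\exp\Big(\gamma\sum_{t=1}^n r_t(u_t)\Big)\ \le\ v_n(u_n)\ \le\ \|w_{n+1}\|_1\ =\ K\prod_{t=1}^n\frac{\|w_{t+1}\|_1}{\|w_t\|_1}.
\]
Insert eq.~\eqref{eq:quotient} and take logarithms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agent}]
We may assume $P\le T-1$. Write $\bar D=\bar D(T)$ and $M=\alpha(1+P)$.

\emph{Base learners.} We have $\gamma^{(1)}\le\sqrt{M/\bar D}\le\sqrt{\alpha T}\le\gamma^{(J)}$, so we can fix $j$ with $\gamma^{(j)}=\theta\sqrt{M/\bar D}$ and $\theta\in[1,2]$. For $\beta=1/T$, the at most $T-1$ factors $1-1/T$ in $c$ have product at least $1/e$. Thus $c\ge e^{-1}(KT)^{-P}$ and $\ln(K/c)\le M$. Lemma~\ref{lem:fs} gives
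\begin{equation}\label{eq:base}
\sum_{t=1}^T\big[r_t(u_t)-\lambda_t(j)\big]\ \le\ \Big(\frac1\theta+\frac\theta2\Big)\sqrt{M\bar D}\ \le\ \frac32\sqrt{M\bar D}.
\end{equation}

\emph{Meta learner.} The entries of $\lambda_t-\mu_t$ are averages of those of $r_t-\hat r_t$, so $B_t-B_{t-1}\le1$ and $B_T\le\bar D$. During the run with rate $\varepsilon_\ell$, we have $B_t\le4^\ell$ at every step except possibly the last. That run's prediction error is therefore at most $4^\ell+1\le2\cdot4^\ell$. By Lemma~\ref{lem:fs} with $\beta=0$ and $c=1$, its regret against the fixed option $j$ is at most $(\ln J)/\varepsilon_\ell+\varepsilon_\ell4^\ell=2^{\ell+1}\sqrt{\ln J}$. The index $L$ of the last run satisfies $4^{L-1}\le\bar D$, since either $L=0$ or $B_T>4^{L-1}$. Summing over the runs,
\begin{equation}\label{eq:meta}
\sum_{t=1}^T\big[\lambda_t(j)-\lambda_t^\top q_t\big]\ \le\ 2^{L+2}\sqrt{\ln J}\ \le\ 8\sqrt{\bar D\ln J}.
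\end{equation}
Since $\lambda_t^\top q_t=r_t^\top p_t$, adding eqs.~\eqref{eq:base} and~\eqref{eq:meta} proves eq.~\eqref{eq:agent}.
\end{proof}

\section{Proof of Theorem~\ref{thm:network}}\label{app:network}

\begin{proof}
Let $R_t=\sum_{i}\big[r^{(i)}_t(a^{\OPT}_{i,t})-r^{(i)}_t(a_{i,t})\big]$.

\emph{The agents' total regret.} Condition on everything fixed before the draws at step $t$, and on the draws of the agents other than $i$. Then $r^{(i)}_t$ is determined by eq.~\eqref{eq:reward}, and $a_{i,t}$ still has law $p^{(i)}_t$. So $\E[r^{(i)}_t(a_{i,t})]=\E[(r^{(i)}_t)^\top p^{(i)}_t]$. Apply Theorem~\ref{thm:agent} to each agent on each realization, and then Cauchy--Schwarz over agents and realizations together:
\begin{equation}\label{eq:total}
\E\sum_{t=1}^TR_t\ \le\ C\;\E\sum_{i\in\calN}\sqrt{(1+P_i)\,\bar D_i(T)}\ \le\ T\rho(T).
\end{equation}

\emph{One time step.} Fix $t$ and drop it from the notation. Write $\kappa=\kappa_f$, $\calO=\calA^{\OPT}$, and
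\[
x_i=r^{(i)}(a_i),\qquad y_i=r^{(i)}(a^{\OPT}_i),\qquad m_i=f(a_i\mid\calA\setminus\{a_i\}).
\]
By submodularity and curvature, adding $a_i$ to any set that lacks it gains at least $(1-\kappa)f(a_i)\ge(1-\kappa)x_i$. By submodularity, adding $a^{\OPT}_i$ to any superset of $\calA$ gains at most $y_i$. Let $I=\{i:a_i\ne a^{\OPT}_i\}$. Building $\calA\cup\calO$ one element at a time, from $\calO$ and from $\calA$, yields
\[
f(\calO)+(1-\kappa)\sum_{i\in I}x_i\ \le\ f(\calA\cup\calO)\ \le\ f(\calA)+\sum_{i\in I}y_i .
\]
For $i\notin I$ we have $(1-\kappa)x_i\le x_i=y_i$, so the outer inequality remains true with both sums over $\calN$. As $R=\sum_i(y_i-x_i)$, this says
\begin{equation}\label{eq:master}
f(\calO)-R\ \le\ f(\calA)+\kappa\sum_{i\in\calN}x_i .
\end{equation}

\emph{The three regimes.} When $\calA$ is built from $\emptyset$, adding $a_i$ gains at least $m_i$. Hence $\sum_im_i\le f(\calA)$, and it remains to compare $x_i$ with $m_i$ in eq.~\eqref{eq:master}.
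\begin{itemize}
\item On a fully centralized network, $x_i=m_i$. Thus
\[
f(\calO)-R\le(1+\kappa)f(\calA).
\]
\item On every network, $(1-\kappa)x_i\le m_i$, because $\calA\setminus\{a_i\}$ lacks $a_i$. Thus
\[
(1-\kappa)\big(f(\calO)-R\big)\le(1-\kappa)f(\calA)+\kappa f(\calA)=f(\calA).
\]
\item Under 2nd-order submodularity, $x_i\le m_i+\coin_{f,i}(\calN_i)$. This is eq.~\eqref{eq:second} for $s=a_i$, with its three sets taken to be the non-neighbors' actions, the neighbors' actions, and $\emptyset$, in that order. Thus
\[
f(\calO)-R\le(1+\kappa)f(\calA)+\kappa\sum_{i\in\calN}\coin_{f,i}(\calN_i).
\]
\end{itemize}
Average each inequality over $t$, take expectations, and use eq.~\eqref{eq:total}. Since $1/(1+\kappa)$ and $1-\kappa$ lie in $[0,1]$, we obtain eqs.~\eqref{eq:central}, \eqref{eq:decentral}, and~\eqref{eq:general}, respectively.
\end{proof}

\end{document}
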